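# Minimax rates for extending vertex labelings from a sampled network to its population

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blockmodels, graph cuts and related clustering methods assign one of $q$ labels to each vertex of a network, which is often only a sample from a larger population. The labels are chosen freely after the data are seen, so the structure they reveal may be an artifact of sampling. In this paper, we determine how large that artifact can be, with no smoothness or low-rank assumption on the population. We prove that every labeling of $n$ sampled vertices has an extension to the population whose class sizes and between-class edge masses agree with the sampled ones to within $O(\sqrt{q\log q/n})$ in $\ell_1$. This rate is minimax once $n$ exceeds $q$ by a polylogarithmic factor. It implies that every graph partition property with $q$ parts can be tested from $O(\varepsilon^{-2}q\log q)$ vertices. When only one objective of fixed arity must be preserved, we show that the minimax rate is $\min\{1,n^{-1/2}\log q\}$ for all $n$ and $q$. Both upper bounds follow from a Rademacher bound for maxima of linear functions over a relative entropy ball, which has no logarithmic factor in $n$.

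## 1 Introduction

Many methods for network data work by labeling vertices. A blockmodel groups vertices that connect in similar ways, and a cut separates them so as to optimize a sum over pairs. When the observed vertices are sampled from a population, one would like to conclude that the population admits a labeling with nearly the same behavior. We call such a labeling an *out-of-sample extension*.

A direct uniform convergence argument does not give this conclusion. The labels are not drawn from a restricted class of prediction rules, and all $q^n$ assignments are available. Extensions nonetheless exist, because a vertex affects the fit only through averages over the other vertices. The question is how their accuracy depends on the sample size $n$ and the number of labels $q$. We answer this question both when all block statistics must be preserved and when a single objective must be preserved.

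### 1.1 Background

The set of block statistics attainable by $q$-labelings of a graph, with the $\ell_1$ Hausdorff distance, was studied by Borgs et al. (2012). Choi and Wolfe (2014) posed the corresponding statistical question for bipartite networks and obtained the rate $n^{-1/4}$. Choi (2017) improved this to $n^{-1/2}$, up to a logarithmic factor in $n$ and a polynomial factor in the number of classes, again for bipartite networks. In property testing, the same question arises as the general partition problem of Goldreich et al. (1998), whose tester has complexity exponential in $q$. Shapira and Stagni (2024) showed that the correct dependence on $q/\varepsilon$ is polynomial, without determining its degree.

For a single objective, Alon et al. (2003) showed that $\tilde O(\varepsilon^{-4})$ vertices suffice to estimate the optimum to accuracy $\varepsilon$. The optimal $O(\varepsilon^{-2})$ was recently obtained by Bender and Krauthgamer (2026) for maximum cut, and by Bei and Wu (2026) for fixed arity and fixed $q$; see also He (2026). For growing $q$ and arity $r$, Bernasconi et al. (2026) proved the bound $\tilde O(r^{12}\varepsilon^{-6}\log^2q)$.

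These results leave the joint dependence on $n$ and $q$ undetermined. We show the following.

- All block statistics extend with error $O(\sqrt{q\log q/n})$ (Theorem 2). No estimator of the attainable statistics does better when $n\ge q\log^{25}q$ (Theorem 4).
- An objective of fixed arity extends with error $O(n^{-1/2}\log q)$ (Theorem 3). No estimator of its optimum does better (Theorem 5). The sample complexity is thus $\Theta(\varepsilon^{-2}\log^2q)$, with no relation required between $q$ and $\varepsilon$.
- Maxima of $q$ bounded linear functions over a relative entropy ball of radius $\kappa$ have Rademacher complexity $O(\sqrt{\kappa(\kappa+\log q)/n})$ (Theorem 1).

For the last class, vector contraction (Maurer, 2016) loses a factor $\sqrt q$, while covering arguments (Zhang, 2002; Foster and Rakhlin, 2019) lose powers of $\log n$. Our proof avoids both losses by showing that one linear function cannot fluctuate substantially at many scales.

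Several ingredients come from earlier work. Convex duality for labelings appears in Alon et al. (2003) and Choi and Wolfe (2014). Symmetrization of sample-dependent classes is developed in Foster et al. (2019). We chain mutual information as in Asadi et al. (2018), and charge errors to information about a maximizing index as in Russo and Van Roy (2016). Lemma 1 is an information bottleneck argument (Tishby et al., 1999), related to the decompositions of Austin (2018) and Eldan (2020). Lemmas 2 and 4 adapt the connection between Gaussian widths and estimation error (Chatterjee, 2014; Zadik, 2026).

### 1.2 Notation

We write $[n]=\{1,\dots,n\}$ and take $q\ge2$ throughout. The letters $C,c$ denote positive absolute constants that may vary between occurrences. For a finite set $\mathcal Z$, $\mathcal P(\mathcal Z)$ is the set of probability vectors on $\mathcal Z$. Entropy, relative entropy and mutual information are $H$, $\mathrm{KL}$ and $I$, in natural units. The Euclidean norm is $\|\cdot\|$, and squares and square roots of vectors are entrywise. The variables $\sigma_1,\dots,\sigma_n$ are independent uniform signs. A random variable $Y$ has *variance proxy* $v$ if $\mathbb Ee^{\lambda Y}\le e^{\lambda^2v/2}$ for all real $\lambda$.

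### 1.3 Roadmap

Section 2 defines the two extension problems. Section 3 states our results and outlines their proofs, and Section 4 discusses what remains open. Complete proofs are in the appendices.

## 2 Out-of-sample Extension for Labelings

A *population* is a finite set $\mathcal X$ with a distribution $P$. We sample $X_1,\dots,X_n$ independently from $P$ and denote their empirical distribution by $P_n$. None of our bounds depends on $|\mathcal X|$.

**Definition 1 (Labeling).** A labeling of $\mu\in\mathcal P(\mathcal X)$ is a distribution on $\mathcal X\times[q]$ with first marginal $\mu$. The set of all such labelings is $\mathcal L(\mu)$.

Labels may thus be randomized, and ordinary partitions are a special case.

### 2.1 Extension for block statistics

Let $W:\mathcal X^2\to[0,1]$ be symmetric. We observe a simple graph on $[n]$ with adjacency matrix $A$. Given the sample, its edges are independent, with $A_{ij}\sim\operatorname{Bernoulli}(W(X_i,X_j))$ for $i<j$.

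**Definition 2 (Block summary).** The summary $S(\alpha)\in\mathbb R^{q+q^2}$ of a labeling $\alpha$ consists of the class sizes and edge masses
$$s_a=\sum_x\alpha(x,a),\qquad s_{ab}=\sum_{x,x'}W(x,x')\alpha(x,a)\alpha(x',b).$$
We write $\mathcal S_q(W,P)=\{S(\alpha):\alpha\in\mathcal L(P)\}$. The set $\mathcal S_q(A)$ is defined in the same way from $A$ and the uniform distribution on $[n]$.

Let $d_H$ be the Hausdorff distance in $\ell_1$. If $d_H(\mathcal S_q(A),\mathcal S_q(W,P))\le\varepsilon$, then every labeling of the observed graph, however it was found, has an extension whose summary is within $\varepsilon$ of its own.

### 2.2 Extension for a single objective

Let $r\ge2$ and let $w:(\mathcal X\times[q])^r\to[-1,1]$ be symmetric. Define
$$U(\alpha)=\int w\,d\alpha^{\otimes r},\qquad \mathcal U(\mu)=\{U(\alpha):\alpha\in\mathcal L(\mu)\},\qquad \operatorname{OPT}(\mu)=\max\mathcal U(\mu).$$
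This covers cuts, correlation clustering with $q$ clusters, and dense constraint satisfaction problems.

**Remark 1 (Rounding).** Drawing the labels of the $n$ sampled vertices independently changes the expected objective only through tuples with a repeated index. Hence $\operatorname{OPT}(P_n)$ is within $r^2/n$ of the optimum over assignments in $[q]^n$.

## 3 Theoretical Results

### 3.1 A Rademacher bound for maxima

Both extension problems reduce to the following inequality.

**Theorem 1.** *Let $\mathcal Z$ be finite, $\nu\in\mathcal P(\mathcal Z)$ and $\kappa\ge1$. For any vectors $v_{ia}\in[-1,1]^{\mathcal Z}$, where $i\in[n]$ and $a\in[q]$,*
$$\mathbb E\sup_{b:\,\mathrm{KL}(b\|\nu)\le\kappa}\ \frac1n\sum_{i=1}^n\sigma_i\max_a\langle v_{ia},b\rangle\le C\sqrt{\frac{\kappa(\kappa+\log q)}n}.$$

*Proof.* We reveal the maximizing $b$ through observations of geometrically increasing precision. Summed over all scales and suitably normalized, the information revealed is $O(\kappa)$ and the posterior variance of the maxima is $O(\kappa+\log q)$. The Cauchy–Schwarz inequality combines the two. Details are in Appendix B. ∎

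**Corollary 1.** *If the vectors $z_{ia}$ lie in a Euclidean unit ball, then*
$$\mathbb E\sup_{\|\theta\|\le1}\frac1n\sum_i\sigma_i\max_a\langle z_{ia},\theta\rangle\le C\sqrt{\frac{\log q}n}.$$

*Proof.* It suffices to consider the at most $2^n$ maximizing $\theta$. By Fact (G) of Appendix A, $\langle z_{ia},\theta\rangle=K_G\mathbb E[\xi_{ia}\zeta_\theta]$ for random signs on a finite probability space. Adjoin an independent uniform sign $\tau$, and let $\nu$ be the joint law. Set $v_{ia}=\tau\xi_{ia}$ and $b_\theta=\nu(\cdot\mid\tau=\zeta_\theta)$. Then $\mathrm{KL}(b_\theta\|\nu)=\log2$ and $K_G\langle v_{ia},b_\theta\rangle=\langle z_{ia},\theta\rangle$, so Theorem 1 applies with $\kappa=1$. ∎

### 3.2 Rates of convergence for extensions

**Theorem 2.** *For every $W$, $P$, $n$ and $q$,*
$$\mathbb E\,d_H\big(\mathcal S_q(A),\mathcal S_q(W,P)\big)\le C\sqrt{\frac{q\log q}n}.$$

*Proof.* The minimax theorem bounds the extension error by an empirical process indexed by maxima of $q$ linear functions, to which Corollary 1 applies. See Appendix C. ∎

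**Remark 2 (Misspecified blockmodels).** Up to an additive constant, the squared error of a blockmodel with matrix $\Theta\in[0,1]^{q\times q}$ is $\sum_{a,b}(\Theta_{ab}^2s_as_b-2\Theta_{ab}s_{ab})$. This is $2$-Lipschitz in the summary. The least-squares fit to $A$ therefore has an extension whose expected excess population risk, relative to the best $q$-block model, is $O(\sqrt{q\log q/n})$.

A *$q$-partition property* asserts that a graph has a partition whose summary lies in a prescribed set. An $N$-vertex graph is $\varepsilon$-far from the property if more than $\varepsilon N^2$ edge changes are needed to attain it.

**Corollary 2.** *Given a $q$-partition property, the graph induced on $O(\varepsilon^{-2}q\log q)$ random vertices distinguishes, with probability at least $2/3$, graphs that have the property from graphs that are $\varepsilon$-far from it.*

*Proof.* Take $\delta=c\varepsilon$ and $n=\lceil C\delta^{-2}q\log q\rceil$. We may assume $N\ge n$, since otherwise we read the whole graph. Let $\mathcal T$ consist of the prescribed summaries that are realized by some partitioned $N$-vertex graph. Accept if $\mathcal S_q(A)$ contains a point within $\delta$ of $\mathcal T$.

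With probability at least $2/3$, the distance in Theorem 2 is at most $\delta$. On this event a graph with the property is accepted, and any accepted graph has a labeling with summary within $2\delta$ of some $S\in\mathcal T$. Round that labeling independently. The variances of $s_a$ and $s_{ab}$ are at most $s_a/N$ and $C\{s_as_b(s_a+s_b)/N+s_as_b/N^2\}$, so the summary moves by $O(\sqrt{q/N})=O(\delta)$ in expectation. Relabeling $O(\delta N)$ vertices now matches the sizes in $S$ exactly, and changing $O(\delta N^2)$ edges matches its edge counts. For small $c$, the graph is not $\varepsilon$-far. ∎

A single objective can be preserved with exponentially better dependence on $q$.

**Theorem 3.** *For every $w$, $P$, $n$ and $q$,*
$$\mathbb E\,|\operatorname{OPT}(P_n)-\operatorname{OPT}(P)|\le\mathbb E\,d_H\big(\mathcal U(P_n),\mathcal U(P)\big)\le\frac{Cr^2\log q}{\sqrt n}.$$

*Proof.* We argue as for Theorem 2. The labelings of the other $r-1$ arguments now range over a relative entropy ball of radius $O(r\log q)$. See Appendix C. ∎

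### 3.3 Minimax lower bounds

In the next two results, the estimator may use $X_1,\dots,X_n$, independent randomness, and full knowledge of $W$ or $w$. Only $P$ is unknown.

**Theorem 4.** *For every $q$ there is a kernel $W$ such that, for all $n\ge q\log^{25}q$ and every estimator $\hat{\mathcal S}$,*
$$\sup_P\mathbb E\,d_H\big(\hat{\mathcal S},\mathcal S_q(W,P)\big)\ge c\sqrt{\frac{q\log q}n}.$$

*Proof.* We embed a small rigid graph in the population, so that labelings with similar summaries must treat its vertices alike. The remaining vertices carry a packing to which we apply Fano's inequality. See Appendix D. ∎

**Theorem 5.** *For every $q$ and $r\ge2$ there is an objective $w$ such that, for all $n$ and every estimator $\hat U$,*
$$\sup_P\mathbb E\,|\hat U-\operatorname{OPT}(P)|\ge c\min\Big\{1,\frac{\log q}{\sqrt n}\Big\}.$$

*Proof.* Two labels of $L$ bits suffice to verify a bilinear form in a hidden $L\times L$ binary matrix. Detecting a bias $\delta$ toward that matrix takes $\Omega(L^2/\delta^2)$ samples. See Appendix E. ∎

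## 4 Discussion and Conclusion

We have identified the minimax rates for two forms of out-of-sample extension. At fixed accuracy, all block statistics generalize for nearly linearly many classes, while a fixed objective generalizes for as many as $\exp(c\sqrt n)$ labels.

Some questions remain. Our extensions solve a minimax problem that depends on $P$, and we have not considered how to compute them from samples. The test in Corollary 2 is likewise efficient only in its use of vertices. Theorem 4 does not cover $n<q\log^{25}q$, and it concerns the whole set of summaries, so an individual partition property may be easier to test. Finally, we do not know whether $\kappa(\kappa+\log q)$ in Theorem 1 can be replaced by $\kappa\log q$ when $\kappa$ is much larger than $\log q$.

## Appendix A. Technical Results

We use three standard facts. In the first two, $Y$ is a bounded random vector and $\xi$ is an independent standard Gaussian vector.

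**(I)** If $m(\tau)=\mathbb E\|Y-\mathbb E[Y\mid\tau Y+\xi]\|^2$, then $m$ is nonincreasing and $I(Y;tY+\xi)=\int_0^t\tau m(\tau)\,d\tau$ (Guo et al., 2005).

**(C)** $I(Y;Y+\xi)\le\frac12\log\det(\mathrm{Id}+\mathbb EYY^T)$.

**(G)** For finite families $(z_i)$ and $(\theta_j)$ in a Euclidean unit ball, there are random signs with $\langle z_i,\theta_j\rangle=K_G\mathbb E[\xi_i\zeta_j]$ for all $i,j$, where $K_G$ is an absolute constant. This is the dual form of Grothendieck's inequality (see Pisier, 2012).

**Lemma 1.** *Let $\sigma$ take finitely many values, let $b=b(\sigma)\in\mathcal P(\mathcal Z)$, and let $t>0$. There is a finite-valued randomized observation $Y$ of $\sigma$ such that, with $b_Y=\mathbb E[b\mid Y]$,*
$$I(\sigma;Y)\le t\,\mathbb E\,\mathrm{KL}(b_Y\|\mathbb Eb),$$
*and, given $Y$, $\langle v,b-b_Y\rangle$ has variance proxy $1/t$ for every $v\in[-1,1]^{\mathcal Z}$.*

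*Proof.* For a law $\pi$ of $\sigma$, let $b_\pi=\mathbb E_\pi b$ and $g(\pi)=tH(b_\pi)-H(\pi)$. For any mixture $\bar\pi=\sum_y\lambda_y\pi_y$,
$$\sum_y\lambda_yg(\pi_y)-g(\bar\pi)=\sum_y\lambda_y\big\{\mathrm{KL}(\pi_y\|\bar\pi)-t\,\mathrm{KL}(b_{\pi_y}\|b_{\bar\pi})\big\}.\tag{1}$$
Write the law of $\sigma$ as a finite mixture minimizing (1). A minimizer exists because the convex hull of the graph of $g$ is compact. Let $Y$ be the mixture index. The minimum is at most zero, which gives the first claim.

Let $\pi$ be a component and let $\pi'\ll\pi$. For small $\lambda$, write $\pi=\lambda\pi'+(1-\lambda)\pi''$, where $\mathrm{KL}(\pi''\|\pi)=O(\lambda^2)$. By minimality, (1) is nonnegative for this mixture. Dividing by $\lambda$ and letting $\lambda\to0$ gives $t\,\mathrm{KL}(b_{\pi'}\|b_\pi)\le\mathrm{KL}(\pi'\|\pi)$. The Gibbs variational formula and Pinsker's inequality now give, for real $\theta$,
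$$\log\mathbb E_\pi e^{\theta\langle v,b-b_\pi\rangle}\le\sup_{x\ge0}\{|\theta|\sqrt{2x/t}-x\}=\theta^2/(2t).\qquad∎$$

By Carathéodory's theorem the minimization can be taken over a compact set of mixtures. The minimizer can therefore be selected measurably in the prior, and we may apply the lemma to conditional laws.

**Lemma 2.** *Let $(v_u)$ be a finite family in $[-1,1]^{\mathcal Z}$, and fix $b$ with $\mathrm{KL}(b\|\nu)\le\kappa$. For weights $\omega\ge0$, write $|\omega|=\sum_u\omega(u)$ and $\|x\|_\omega^2=\sum_u\omega(u)\langle v_u,x\rangle^2$. With independent standard Gaussians $\xi_u$, define*
$$\Psi_b(\omega,\tau)=\mathbb E\max_{p\in\mathcal P(\mathcal Z)}\Big\{\sum_u\sqrt{\omega(u)}\,\xi_u\langle v_u,p-b\rangle-\frac\tau2\|p-b\|_\omega^2-\mathrm{KL}(p\|\nu)\Big\}-\frac{|\omega|}2$$
*for $\tau\ge0$. Then $\Psi_b$ is nonincreasing in $\omega$ and in $\tau$, and $-\kappa-|\omega|/2\le\Psi_b\le0$. The maximizer $\hat p$ depends on $(b,\xi)$ only through $(\tau\sqrt{\omega(u)}\langle v_u,b\rangle+\xi_u)_u$, and*
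$$\mathbb E\|\hat p-b\|_\omega^2=-2\,\partial_\tau\Psi_b(\omega,\tau).$$

*Proof.* Monotonicity in $\tau$ is clear. The expression $F(p)$ in braces is a smooth concave function minus $\mathrm{KL}(p\|\nu)$. Its maximizer is unique and has the same support as $\nu$, and the first-order condition gives $F(p)\le F(\hat p)-\mathrm{KL}(p\|\hat p)$.

Increase the weights by $\omega'\ge0$. This increases the quadratic penalty and, in distribution, adds $\langle G,p-b\rangle$ to $F$, where $G$ is an independent centered Gaussian vector with coordinate variances at most $|\omega'|$. The maximum grows by at most $\log\langle e^G,\hat p\rangle-\langle G,b\rangle$. By Jensen's inequality, this has expectation at most $|\omega'|/2$, which proves monotonicity in $\omega$.

The upper bound follows from $\Psi_b(0,\tau)=0$, and the lower bound from taking $p=b$. Expanding the square gives the claim about $\hat p$. The last identity is the envelope theorem. ∎

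The next lemma connects extensions to Rademacher complexity. Let $P_n'$ be the empirical distribution of an independent sample $X_1',\dots,X_n'$. For a function $g$ on $\mathcal X\times[q]$, put $g^\vee(x)=\max_ag(x,a)$.

**Lemma 3.** *For each finite measure $\mu$ on $\mathcal X$, let $\mathcal G(\mu)$ be a nonempty compact, convex, symmetric set of functions on $\mathcal X\times[q]$, increasing with $\mu$. In the seminorm $\sup_{g\in\mathcal G(P+P_n)}(\alpha-\beta)(g)$, the expected Hausdorff distance between $\mathcal L(P_n)$ and $\mathcal L(P)$ is at most*
$$4\,\mathbb E\sup_{g\in\mathcal G(P+P_n+P_n')}\frac1n\sum_i\sigma_ig^\vee(X_i).$$

*Proof.* For $\alpha\in\mathcal L(P_n)$, the minimax theorem gives
$$\min_{\beta\in\mathcal L(P)}\max_g(\alpha-\beta)(g)=\max_g\{\alpha(g)-P(g^\vee)\}\le\max_g|(P_n-P)(g^\vee)|.$$
The same holds with $P$ and $P_n$ exchanged. By Jensen's inequality, the expectation of the right side does not decrease when we replace $P(g^\vee)$ by $P_n'(g^\vee)$ and enlarge the class to $\mathcal G(P+P_n+P_n')$.

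The enlarged class is unchanged by swapping $X_i$ with $X_i'$. Random swaps therefore give the bound $2\,\mathbb E\sup_g|n^{-1}\sum_i\sigma_ig^\vee(X_i)|$. Since the class contains zero, removing the absolute value costs at most a factor of two. ∎

## Appendix B. Proof of the Rademacher Bound

Let $b=b(\sigma)$ attain the supremum in Theorem 1. Set $h_i=\max_a\langle v_{ia},b\rangle$, and let $a_i$ be a maximizing index. We must show that $\mathbb E\langle\sigma,h\rangle\le C\sqrt{n\kappa(\kappa+\log q)}$.

We first construct a filtration $(\mathcal F_s)_{s\ge0}$, with $\mathcal F_0$ trivial. Lemma 6 bounds the information it reveals, and Lemma 7 bounds the uncertainty it leaves. Sums over $s$ run over $s\ge0$.

Write $u=(i,a)$, put $t_s=8^s$ for all integers $s$, and let $\eta=\kappa/(\kappa+\log q)$. Define
$$b_s=\mathbb E[b\mid\mathcal F_s],\qquad p_s(i,a)=\frac1n\Pr[a_i=a\mid\mathcal F_s],\qquad\omega_s(u)=\eta\max_{s'\le s}p_{s'}(u),$$
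and abbreviate $\|\cdot\|_{\omega_s}$ to $\|\cdot\|_s$. By Doob's maximal inequality, a $[0,1]$-valued martingale with mean $x$ has expected supremum at most $x+x\log(1/x)$. Hence
$$\mathbb E|\omega_\infty|\le\eta(1+\log q)\le\kappa.\tag{2}$$
Let $d_s=\mathbb E\,\mathrm{KL}(b_{s+1}\|b_s)$. Since $\mathbb E\,\mathrm{KL}(b_{s'}\|b_s)=\mathbb EH(b_s)-\mathbb EH(b_{s'})$ for $s'\ge s$, these quantities telescope, and
$$\sum_sd_s\le\mathbb E\,\mathrm{KL}(b\|\mathbb Eb)\le\mathbb E\,\mathrm{KL}(b\|\nu)\le\kappa.\tag{3}$$
Finally, let $\bar v_u=\operatorname{diag}(\sqrt{b_s})v_u$, suppressing $s$, and let $K_s=\sum_u\omega_s(u)\bar v_u\bar v_u^T$.

### B.1 The observations

We obtain $\mathcal F_{s+1}$ from $\mathcal F_s$ in three steps, each using fresh randomness.

**Step 1.** For every $u$, observe $t_s\sqrt{\omega_s(u)}\langle v_u,b\rangle$ plus standard Gaussian noise.

**Step 2.** For $k\ge1$, let $c_k$ be the minimizer in
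$$\Phi_{s,k}=\min_{p\in\mathcal P(\mathcal Z)}\big\{\mathrm{KL}(p\|b_s)+t_{s+k}\|p-b\|_s^2\big\},$$
and let $D_k=\sqrt{c_k}-\sqrt{b_s}$. Relative entropy dominates squared Hellinger distance, so
$$\|D_k\|^2\le\mathrm{KL}(c_k\|b_s)\le\Phi_{s,k}.$$
Let $\varphi_s$ be the smallest integer power of two that is at least
$$\min\Big\{1,\ t_s^{-1}+\sum_{k\ge1}2^{-k}\Phi_{s,k}\Big\}.$$
Observe $\varphi_s$, which takes at most $3s+1$ values.

Call $k\ge1$ *active* if $16^k\varphi_s\le1$. For active $k$, put $\theta_k=2^k\varphi_s$, and note that $k\le s$ and $\Phi_{s,k}\le\theta_k\le8^{-k}$. For each active $k$, make two further observations.

- Observe $A_k^{1/2}D_k$ plus standard Gaussian noise, where $A_k=2^{-k}t_s(\mathrm{Id}+t_{s-k}K_s)$.
- Observe $N_k=\lceil2^kt_s\theta_k^2\rceil$ independent draws from the law $\pi_k$ that gives mass $D_k(z)^2/\theta_k$ to each $z\in\mathcal Z$ and the remaining mass to a new symbol $*$.

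**Step 3.** Apply Lemma 1 with $t=t_s$ to the law of $\sigma$ given everything observed so far, and observe the resulting $Y$. Thus
$$\text{given }\mathcal F_{s+1},\quad\langle v,b-b_{s+1}\rangle\text{ has variance proxy }1/t_s\text{ for all }v\in[-1,1]^{\mathcal Z}.\tag{4}$$
In particular, $b_s\to b$ in $L^2$.

### B.2 Bounds summed over scales

**Lemma 4.** *Let $J_s$ be the mutual information between $\sigma$ and the observation in Step 1, given $\mathcal F_s$. Then*
$$\sum_st_s\,\mathbb E\|b-b_{s+1}\|_s^2\le2\sum_s\frac{J_s}{t_s}\le C\kappa.$$

*Proof.* Apply Fact (I) given $\mathcal F_s$. Monotonicity of $m$ gives $J_s\ge\frac12t_s^2\,\mathbb E\|b-b_{s+1}\|_s^2$, which is the first inequality.

The posterior mean is at least as accurate as the estimator $\hat p$ of Lemma 2. Splitting the integral in Fact (I) at the points $t_{s-j}$ therefore gives
$$\frac{J_s}{t_s}\le2\sum_{j\ge0}8^{-j}\,\mathbb E\big[\Psi_b(\omega_s,t_{s-j-1})-\Psi_b(\omega_s,t_{s-j})\big].$$
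By Lemma 2, replacing $\omega_s$ by $\omega_{s+1}$ in the subtracted term can only increase the bracket. For fixed $j$, the sum over $s$ then telescopes along each sample path, to at most $\kappa+|\omega_\infty|/2$. Now use (2). ∎

We next measure how much of $v_u$ belongs to each scale. Define the ridge regression value
$$Q_s(u,\gamma)=\bar v_u^T(\mathrm{Id}+\gamma K_s)^{-1}\bar v_u=\min_{x}\Big\{\Big\langle\Big(v_u-\sum_{u'}x_{u'}v_{u'}\Big)^2,b_s\Big\rangle+\sum_{u'}\frac{x_{u'}^2}{\gamma\,\omega_s(u')}\Big\},$$
where coefficients with zero weight are held at zero. For $j\in\mathbb Z$, put
$$\Delta_{s,j}(u)=Q_s(u,t_{s+j})-Q_s(u,t_{s+j+1})\ge0,\qquad y_s(u)=\sum_{j\in\mathbb Z}2^{-|j|}\Delta_{s,j}(u).$$

**Lemma 5.** *For every integer $j$, $\mathbb E\sum_{s,u}\omega_s(u)\Delta_{s,j}(u)\le\kappa$. Moreover,*
$$\mathbb E\sum_{s,u}\omega_s(u)y_s(u)\le3\kappa,\qquad\mathbb E\sum_s\varphi_s\le C\kappa.$$

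*Proof.* Use the minimizing $x$ from time $s$ as a candidate at time $s+1$. Since $b_s$ is a martingale and the weights increase, $\mathbb E[Q_{s+1}(u,\gamma)\mid\mathcal F_s]\le Q_s(u,\gamma)$. With $R_s=Q_s(u,t_{s+j})\in[0,1]$, it follows that
$$\Delta_{s,j}(u)\le\mathbb E[R_s-R_{s+1}\mid\mathcal F_s].$$
Summation by parts gives $\sum_{s\le S}\omega_s(u)(R_s-R_{s+1})\le\omega_\infty(u)$ for every $S$. Together with (2), this proves the first claim. The second follows by summing over $j$.

Taking $p=b_{s+k+1}$ in the definition of $\Phi_{s,k}$ gives
$$\mathbb E\Phi_{s,k}\le d_s+\dots+d_{s+k}+t_{s+k}\,\mathbb E\|b-b_{s+k+1}\|_{s+k}^2.$$
By (3) and Lemma 4, $\sum_s\mathbb E\Phi_{s,k}\le(k+C)\kappa$. The last claim follows from $\varphi_s\le2(t_s^{-1}+\sum_k2^{-k}\Phi_{s,k})$. ∎

**Lemma 6.** $\sum_sI(\sigma;\mathcal F_{s+1})/t_s\le C\kappa$.

*Proof.* By the chain rule and the geometric growth of $t_s$, it suffices to bound $\sum_sI(\sigma;\mathcal F_{s+1}\mid\mathcal F_s)/t_s$. Lemma 4 handles Step 1. By Lemma 1 and the entropy identity behind (3), Step 3 reveals at most $t_sd_s$. The value $\varphi_s$ reveals at most $\log(3s+1)$.

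The noisy observations in Steps 1 and 2 are independent given $(\sigma,\mathcal F_s)$, so their information is subadditive. We may thus bound the remaining observations separately, given $(\mathcal F_s,\varphi_s)$.

*Gaussian observations.* Put $X=t_{s-k}K_s$ and $Y=2^{-k}t_s\,\mathbb E[D_kD_k^T\mid\mathcal F_s,\varphi_s]$. By Fact (C), twice the information at level $k$ is at most
$$\begin{aligned}\log\det(\mathrm{Id}+Y+Y^{1/2}XY^{1/2})&\le\log\det(\mathrm{Id}+Y)+\log\det(\mathrm{Id}+XY)\\&\le2\operatorname{tr}Y+\tfrac12\log\det(\mathrm{Id}+X^2).\end{aligned}$$
The first step is subadditivity of $\log\det(\mathrm{Id}+\cdot)$ on positive semidefinite matrices. The second uses $\log(1+y^2)\le2y$ and the Cauchy–Binet inequality
$$\det(\mathrm{Id}+XY)^2\le\det(\mathrm{Id}+X^2)\det(\mathrm{Id}+Y^2).$$
The traces sum over active $k$ to at most $t_s\varphi_s$.

For the determinants, let $\lambda$ range over the eigenvalues of $K_s$ and take $\gamma=t_{s-j}$. Then
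$$\sum_u\omega_s(u)\Delta_{s,-j}(u)=\sum_\lambda\frac{7\gamma\lambda^2}{(1+\gamma\lambda)(1+8\gamma\lambda)}\ge\frac c\gamma\sum_\lambda\min\{\gamma\lambda,1\}^2.$$
Since $\log(1+x^2)\le C\sum_{j\ge0}\min\{8^{-j}x,1\}^2$ for $x\ge0$, we obtain
$$t_s^{-1}\log\det(\mathrm{Id}+t_{s-k}^2K_s^2)\le C\sum_{j\ge k}8^{-j}\sum_u\omega_s(u)\Delta_{s,-j}(u).$$
By Lemma 5, the expected sum of this over $s$ and $k$ is at most $C\kappa$.

*Discrete observations.* The information in one draw is at most the expected divergence of $\pi_k$ from $(b_s+\delta_*)/2$. That divergence is at most
$$\log\frac2{\theta_k}+\frac1{\theta_k}\sum_zD_k(z)^2\log_+\frac{D_k(z)^2}{b_s(z)}\le C\log\frac e{\theta_k}.$$
Here the sum over $z$ is at most $C\,\mathrm{KL}(c_k\|b_s)\le C\theta_k$, by the scalar inequality
$$(\sqrt x-1)^2\log_+\big((\sqrt x-1)^2\big)\le C(x\log x-x+1).$$
Because $t_s^{-1}\le\theta_k\le8^{-k}$,
$$\sum_{k\text{ active}}N_k\log\frac e{\theta_k}\le t_s\varphi_s\sum_{k\text{ active}}4^k\theta_k\log\frac e{\theta_k}+C(s+1)^2\le Ct_s\varphi_s+C(s+1)^2.$$
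Divide by $t_s$, sum over $s$, and apply (3) and Lemma 5. ∎

Lemma 4 controls only second moments. We need exponential moments in order to pass to the maximizing indices, and Step 2 supplies them.

**Lemma 7.** *Let $b'$ be an independent draw from the law of $b$ given $\mathcal F_{s+1}$, and put $Z_{s,u}=t_s\langle v_u,b-b'\rangle^2$. Then*
$$\mathbb E\sum_{s,u}p_s(u)\big(e^{Z_{s,u}/40}-1\big)\le C(\kappa+\log q).$$

*Proof.* Fix $s$, $u$ and an active $k$. Put $\gamma=t_{s+k}$ and $f_u=\gamma K_s(\mathrm{Id}+\gamma K_s)^{-1}\bar v_u$. Expanding $c_k=(\sqrt{b_s}+D_k)^2$ gives
$$\langle v_u,b\rangle=\langle v_u,b_s\rangle+2\langle f_u,D_k\rangle+\langle v_u,D_k^2\rangle+e_k(u),\tag{5}$$
where $e_k(u)=\langle v_u,b-c_k\rangle+2\langle\bar v_u-f_u,D_k\rangle$. The operator norm of $K_s(\mathrm{Id}+\gamma K_s)^{-2}$ is at most $1/(4\gamma)$, so
$$\sum_u\omega_s(u)e_k(u)^2\le2\|b-c_k\|_s^2+\frac{2\|D_k\|^2}\gamma\le\frac{2\Phi_{s,k}}\gamma\le\frac{2\cdot4^{-k}\varphi_s}{t_s}.\tag{6}$$

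We estimate the two middle terms of (5) from Step 2. The inner product of the Gaussian observation with $2A_k^{-1/2}f_u$ is unbiased for the first, with variance $4f_u^TA_k^{-1}f_u$. For $\gamma'=t_{s-k}\le\gamma/2$ and $\lambda\ge0$,
$$\frac1{1+\gamma'\lambda}\Big(\frac{\gamma\lambda}{1+\gamma\lambda}\Big)^2\le2\Big(\frac1{1+\gamma'\lambda}-\frac1{1+\gamma\lambda}\Big).$$
The variance is therefore at most
$$8\cdot2^kt_s^{-1}\{Q_s(u,\gamma')-Q_s(u,\gamma)\}\le8\cdot4^ky_s(u)/t_s.$$
For the second term, average $\theta_kv_u$ over the $N_k$ draws, with $v_u(*)=0$. This is unbiased, and by Hoeffding's lemma its error has variance proxy $\theta_k^2/N_k\le2^{-k}/t_s$. Both statements hold given $(\sigma,\mathcal F_s)$.

We now choose the level separately for each $u$. Let $x_u=\min\{1,y_s(u)+\varphi_s\}$, and let $k(u)\ge0$ be the largest integer with $16^{k(u)}x_u\le1$. These quantities are determined by $(\mathcal F_s,\varphi_s)$.

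If $k=k(u)\ge1$, then $k$ is active, and the combined noise of the two estimates has variance proxy $5\cdot2^{-k}/t_s$. It exceeds $t_s^{-1/2}$ in absolute value with conditional probability at most
$$2\exp(-2^k/10)\le Cx_u^{5/4}.$$
Let $B_u$ be the event that either $k(u)=0$, or the resulting estimate of $\langle v_u,b\rangle$ errs by more than $2t_s^{-1/2}$. We always have $x_u^{-1/4}\le2^{k(u)+1}$, and $x_u>1/16$ when $k(u)=0$. Using $p_s\le\omega_s/\eta$, and applying Markov's inequality to (6) at each level,
$$\mathbb E\sum_up_s(u)x_u^{-1/4}\mathbf 1_{B_u}\le C\,\mathbb E\sum_up_s(u)x_u+\frac C\eta\sum_{k\ge1}2^k4^{-k}\,\mathbb E\varphi_s.\tag{7}$$

Next, condition on $\mathcal F_{s+1}$, and write $\mathbb E'$ and $\Pr'$ for conditional expectation and probability. By (4), $\mathbb E'e^{Z_{s,u}/8}\le\sqrt2$. Our estimate is $\mathcal F_{s+1}$-measurable, so $\Pr'[Z_{s,u}>16]\le2\Pr'[B_u]$. Hölder's inequality and the bound $\rho^{4/5}\le x+x^{-1/4}\rho$ give
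$$\begin{aligned}\mathbb E'\big[e^{Z_{s,u}/40}-1\big]&\le C\,\mathbb E'Z_{s,u}+C\,{\Pr}'[B_u]^{4/5}\\&\le C\big(\mathbb E'Z_{s,u}+x_u+x_u^{-1/4}\,{\Pr}'[B_u]\big).\end{aligned}$$
Multiply by $p_s(u)$, sum, and use (7) and $\sum_up_s(u)=1$. The quantity in the lemma is at most
$$\frac C\eta\,\mathbb E\sum_s\Big(t_s\|b-b_{s+1}\|_s^2+\sum_u\omega_s(u)y_s(u)+\varphi_s\Big).$$
By Lemmas 4 and 5, this is at most $C\kappa/\eta=C(\kappa+\log q)$. ∎

### B.3 Proof of Theorem 1

Take $b'$ as in Lemma 7, and let $h_i'=\max_a\langle v_{ia},b'\rangle$. Then $h_i-h_i'\le\langle v_{ia_i},b-b'\rangle$. By exchangeability and conditional independence,
$$\begin{aligned}t_s\,\mathbb E\operatorname{Var}(h_i\mid\mathcal F_{s+1})&=t_s\,\mathbb E(h_i-h_i')_+^2\\&\le t_s\,\mathbb E\langle v_{ia_i},b-b_{s+1}\rangle^2+\mathbb EV_{s,(i,a_i)},\end{aligned}\tag{8}$$
where $V_{s,u}=t_s\operatorname{Var}(\langle v_u,b\rangle\mid\mathcal F_{s+1})$.

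Put $T_{s,u}=t_s\langle v_u,b_{s+2}-b_{s+1}\rangle^2$. Expanding $b-b_{s+1}$ in martingale increments and applying Cauchy–Schwarz,
$$t_s\langle v_u,b-b_{s+1}\rangle^2\le C\sum_{j\ge0}8^{-j/2}T_{s+j,u}.\tag{9}$$

Let $Y_{s,u}$ denote either $V_{s,u}$ or $T_{s,u}$. It is $\mathcal F_{s+2}$-measurable, and Jensen's inequality gives $\mathbb E[e^{Y_{s,u}/40}\mid\mathcal F_s]\le\mathbb E[e^{Z_{s,u}/40}\mid\mathcal F_s]$. Apply the inequality
$$xy\le(x\log x-x+1)+(e^y-1)$$
with $x=p_{s+2}(u)/p_s(u)$ and $y=Y_{s,u}/40$, and average over $u$ with weights $p_s$. This yields
$$\frac1{40n}\sum_i\mathbb EY_{s,(i,a_i)}\le\frac1n\sum_iI(a_i;\mathcal F_{s+2}\mid\mathcal F_s)+\mathbb E\sum_up_s(u)\big(e^{Z_{s,u}/40}-1\big).$$
The first term sums over $s$ to at most $2\log q$, and Lemma 7 bounds the sum of the second. Combining this with (8), (9) and $|h_i|\le1$,
$$\sum_st_s\sum_i\mathbb E\operatorname{Var}(h_i\mid\mathcal F_s)\le Cn(\kappa+\log q).\tag{10}$$

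Finally, let $m_s=\mathbb E[\sigma\mid\mathcal F_s]$ and $g_s=\mathbb E[h\mid\mathcal F_s]$. Then $m_0=0$, and $g_s\to h$ in $L^2$ because $h$ is a Lipschitz function of $b$. Subadditivity of entropy and Pinsker's inequality give
$$\mathbb E\|m_{s+1}-m_s\|^2\le\mathbb E\|m_{s+1}\|^2\le2I(\sigma;\mathcal F_{s+1}).$$
By orthogonality of martingale increments and Cauchy–Schwarz,
$$\begin{aligned}\mathbb E\langle\sigma,h\rangle&=\sum_s\mathbb E\langle m_{s+1}-m_s,\,g_{s+1}-g_s\rangle\\&\le\Big(\sum_s\frac{2I(\sigma;\mathcal F_{s+1})}{t_s}\Big)^{1/2}\Big(\sum_st_s\sum_i\mathbb E\operatorname{Var}(h_i\mid\mathcal F_s)\Big)^{1/2}.\end{aligned}$$
Lemma 6 and (10) complete the proof. ∎

## Appendix C. Proofs of the Extension Bounds

*Proof of Theorem 2.* The distance is at most $4$, so we may assume $q\le n$.

We first remove the edge noise. A labeling of $[n]$ induces an element of $\mathcal L(P_n)$, and every element arises in this way. By bilinearity, the two summaries differ in $\ell_1$ by at most
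$$\max_{J\in\{\pm1\}^{q\times q}}\ \max_{y,y'\in[q]^n}\ \frac1{n^2}\sum_{i,j}\big(A_{ij}-W(X_i,X_j)\big)J_{y_iy'_j}.$$
By Hoeffding's inequality and a union bound, the expectation of this maximum is at most $C\sqrt{q^2+n\log q}/n+1/n\le C\sqrt{q/n}$.

It remains to compare $\mathcal S_q(W,P_n)$ with $\mathcal S_q(W,P)$. Let $\mathcal G(\mu)$ consist of the functions
$$g(x,a)=\ell_a+\sum_{x'}W(x,x')\phi_a(x')\mu(x'),\qquad|\ell_a|\le1,\quad|\phi_a(x')|\le1.$$
Take $\alpha\in\mathcal L(P_n)$ and $\beta\in\mathcal L(P)$. For $(\ell,J)\in[-1,1]^{q+q^2}$, we have $\langle(\ell,J),S(\alpha)-S(\beta)\rangle=(\alpha-\beta)(g)$, where
$$g(x,a)=\ell_a+\sum_{x',b}W(x,x')\{J_{ab}\alpha(x',b)+J_{ba}\beta(x',b)\}.$$
This function belongs to $\mathcal G(P+P_n)$. Hence the seminorm in Lemma 3 dominates $\|S(\alpha)-S(\beta)\|_1$.

For $\mu=P+P_n+P_n'$, put $z_i=(1,W(X_i,\cdot)\sqrt\mu)$ and $\theta_a=(\ell_a,\phi_a\sqrt\mu)$. Both have norm at most $2$. With $e_a$ the $a$-th coordinate vector, $g(X_i,a)=\langle e_a\otimes z_i,\theta\rangle$, where $\theta=(\theta_1,\dots,\theta_q)$ has norm at most $2\sqrt q$. Corollary 1, applied given both samples, bounds the expression in Lemma 3 by $C\sqrt{q\log q/n}$. ∎

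*Proof of Theorem 3.* Let $\mathcal Z=\{\pm1\}\times(\mathcal X\times[q])^{r-1}$. Let $\mathcal G(\mu)$ consist of the functions
$$g(x,a)=\sum_{(\tau,z)\in\mathcal Z}\tau\,w((x,a),z)\,b(\tau,z),$$
where $b\in\mathcal P(\mathcal Z)$ has marginal on $\mathcal X^{r-1}$ at most $\mu^{\otimes(r-1)}$. We use this class only for $\mu\ge P$, when it is nonempty.

For $\alpha\in\mathcal L(P_n)$ and $\beta\in\mathcal L(P)$, replace the factors of $\alpha^{\otimes r}$ by $\beta$ one at a time. This writes $U(\alpha)-U(\beta)$ as a sum of $r$ terms $(\alpha-\beta)(g)$, each with $g\in\mathcal G(P+P_n)$.

For $\mu=P+P_n+P_n'$, let $\nu$ have marginal $(\mu/3)^{\otimes(r-1)}$, with independent uniform labels and sign. Every admissible $b$ satisfies $b\le2(3q)^{r-1}\nu$, so $\mathrm{KL}(b\|\nu)\le r\log(3q)$. Theorem 1 bounds the expression in Lemma 3 by $Cr\log q/\sqrt n$. Multiplying by $r$ proves the result. ∎

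## Appendix D. Proof of the Lower Bound for Block Statistics

For bounded $q$, take $\mathcal X=\{0,1\}$ and $W(x,x')=xx'$. Every summary satisfies $\sum_{a,b}s_{ab}=P(1)^2$. The two-point method with $P(1)=1/2\pm c/\sqrt n$ gives the bound $c/\sqrt n$. We may therefore assume that $q$ exceeds a large constant.

**The population.** Put $L=\lfloor\log_2q\rfloor-1$ and $\gamma=1/(2K_G\sqrt L)$. A *point* is a pair $j=(m,i)\in[L2^L]\times[L]$, so there are $N=L^22^L$ points. For $a\subseteq[L]$ and $T\subseteq[L2^L]$ with $|T|=L$, the vectors $(e_m,e_i)/\sqrt2$ and $(\mathbf 1_T,-\mathbf 1_{[L]\setminus a})/\sqrt{2L}$ lie in the unit ball. There are $\exp(O(L^2))$ pairs of such vectors.

Apply Fact (G) and take $d=\lceil CL^3\rceil$ independent copies of the resulting signs. Hoeffding's inequality and a union bound give vectors $\xi_j,\zeta_{a,T}\in\{\pm1\}^d$ satisfying
$$\Big|\frac{\langle\xi_j,\zeta_{a,T}\rangle}d-\gamma\big(\mathbf 1\{m\in T\}-\mathbf 1\{i\notin a\}\big)\Big|\le\frac\gamma{10}\qquad\text{for all }j,a,T.\tag{11}$$

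Let $M$ be the adjacency matrix of a graph on $[d]$ with no nontrivial automorphism, in which any two rows differ in at least $d/4$ positions. A uniform random graph has both properties with probability tending to one, by Erdős and Rényi (1963) and Hoeffding's inequality.

The population consists of the $N$ points and $d$ *anchors* $l\in[d]$, with
$$W(l,l')=M_{ll'},\qquad W(j,l)=\tfrac12+\tfrac14\xi_j(l),\qquad W(j,j')=\tfrac12.$$
Since $d+2^L\le q$, we can reserve an *anchor label* for each $l\in[d]$ and a *point label* for each $a\subseteq[L]$.

**The packing.** Partition $[L2^L]$ into sets $T_a$ of size $L$, indexed by $a\subseteq[L]$. For $m\in T_a$, set $\pi(m,i)=1$ if $i\in a$, and $\pi(m,i)=-1$ otherwise. The resulting pattern $\pi\in\{\pm1\}^N$ sums to zero. The number of patterns is
$$\frac{(L2^L)!}{(L!)^{2^L}}\ge2^Ne^{-N/L}.$$
A Hamming ball of radius $N/4$ has at most $2^Ne^{-N/8}$ elements. For $L\ge16$, we can thus choose at least $e^{N/16}$ patterns at pairwise distance at least $N/4$.

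For $0<\delta\le1/2$, let $P_\pi$ give mass $1/(2d)$ to each anchor and mass $(1+\delta\pi(j))/(2N)$ to each point $j$.

**Lemma 8.** *For distinct patterns $\pi,\pi'$ in the packing,*
$$d_H\big(\mathcal S_q(W,P_\pi),\mathcal S_q(W,P_{\pi'})\big)\ge c\min\{d^{-4},\delta\gamma\}.$$

*Proof.* Let $(T_a)$ be the partition defining $\pi$. Put $\zeta_a=\zeta_{a,T_a}$ and $h(j)=\max_a\langle\xi_j,\zeta_a\rangle/d$. By (11),
$$|h(j)-\gamma\mathbf 1\{\pi(j)=1\}|\le\gamma/10.\tag{12}$$
Let $\alpha\in\mathcal L(P_\pi)$ give each anchor its own label and each point $j$ a label attaining $h(j)$. Take any $\beta\in\mathcal L(P_{\pi'})$, and put $\Delta=\|S(\alpha)-S(\beta)\|_1$. We may assume $\Delta\le c_0d^{-4}$ for a small constant $c_0$.

We first show that $\beta$ labels the anchors almost correctly. Since $M$ is binary,
$$E:=\sum_{l,l'}\sum_{x,x'}\beta(x,l)\beta(x',l')|W(x,x')-M_{ll'}|=\sum_{l,l'}|s_{ll'}-M_{ll'}s_ls_{l'}|,$$
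where the right side is evaluated at $S(\beta)$. That expression is $2$-Lipschitz and vanishes at $S(\alpha)$, so $E\le2\Delta$.

Anchor labels have total mass at least $1/2-\Delta$, and $|W(x,x')-M_{ll'}|\ge1/4$ whenever $x$ is a point. Hence points with anchor labels have mass $O(\Delta)$. It follows that anchors with other labels have mass $O(\Delta)$ as well. Unreserved labels have mass at most $\Delta$.

For each anchor label $l$, there is consequently an anchor $\psi(l)$ with $\beta(\psi(l),l)\ge1/(4d^2)$. Since $E<1/(16d^4)$, we have $M_{\psi(l)\psi(l')}=M_{ll'}$ for all $l,l'$. The rows of $M$ are distinct, so $\psi$ is injective. It is then an automorphism, and hence the identity.

Let $\rho=\sum_{l\ne l'}\beta(l,l')$. Separation of the rows gives
$$E\ge\rho\cdot\frac d4\min_l\beta(l,l).$$
This first yields $\rho\le16dE$, which forces $\beta(l,l)\ge1/(4d)$ for every $l$. Applying it again yields $\rho\le16E$. Thus the restrictions of $\alpha$ and $\beta$ to anchor labels differ by $O(\Delta)$ in $\ell_1$.

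Now consider the function of summaries
$$F(S)=8\sum_{a\subseteq[L]}\sum_{l\in[d]}\zeta_a(l)\big(s_{al}-\tfrac12s_as_l\big),$$
which is $C$-Lipschitz. By construction, $F(S(\alpha))=\sum_jP_\pi(j)h(j)$. By the preceding bounds,
$$F(S(\beta))=\sum_{j}\sum_{a\subseteq[L]}\beta(j,a)\frac{\langle\xi_j,\zeta_a\rangle}d+O(\Delta)\le\sum_jP_{\pi'}(j)h(j)+C\Delta.$$
Both patterns sum to zero, so $\pi-\pi'$ has equally many positive and negative entries, at least $N/8$ of each. By (12),
$$C\Delta\ge\frac\delta{2N}\sum_j\big(\pi(j)-\pi'(j)\big)h(j)\ge\frac{\delta\gamma}{10}.\qquad∎$$

*Proof of Theorem 4.* Take $\delta=c_1\sqrt{N/n}$ for a small constant $c_1$. Then $\mathrm{KL}(P_\pi^{\otimes n}\|P_{\pi'}^{\otimes n})\le Cn\delta^2\le N/64$. By Fano's inequality, no procedure identifies a uniformly chosen pattern from the packing with probability above $1/2$.

When $n\ge q\log^{25}q$, we have $\delta\le1/2$ and $\delta\gamma\le CL^{-12}\le Cd^{-4}$. Lemma 8 then separates the sets $\mathcal S_q(W,P_\pi)$ by $c\delta\gamma\ge c\sqrt{q\log q/n}$. An estimate within half this separation would identify the pattern, which proves the theorem. ∎

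## Appendix E. Proof of the Lower Bound for a Single Objective

It suffices to treat $r=2$, since averaging a pairwise objective over all pairs among $r$ arguments leaves $U$ unchanged. The construction uses the fingerprint check of Freivalds (1977), in the manner of the square-root communication protocol of Aaronson and Wigderson (2009).

Put $L=\lfloor\log_2q\rfloor$ and identify labels with $\mathbb F_2^L$, treating surplus labels as duplicates. Half of the population mass lies on *left* vertices $(x,y,\iota)\in\mathbb F_2^L\times\mathbb F_2^L\times\mathbb F_2$. The other half is uniform on *right* vertices $z\in\mathbb F_2^L$. The payoff is zero within each side. Between a left vertex labeled $a$ and a right vertex labeled $b$, it is
$$w=\tfrac23\Big\{(-1)^{z^Ta+b^Ty}+\tfrac12(-1)^{x^Ta+\iota}\Big\}.$$
Under $P_\circ$, the left vertices are uniform. For $Z\in\mathbb F_2^{L\times L}$ and $0<\delta\le1$, let $P_Z$ multiply their masses by $1+\delta(-1)^{\iota+x^TZy}$.

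Under $P_Z$, the labels $a=Zy$ and $b=Z^Tz$ show that $\operatorname{OPT}(P_Z)\ge1/3+\delta/6$.

Under $P_\circ$, fix any labeling of the right side, and fix $x$ and $y$. Put $f(a)=\mathbb E(-1)^{z^Ta+b^Ty}$, where the expectation is over the labeled right vertex. For $a\ne a'$,
$$f(a)+f(a')\le\mathbb E\big|(-1)^{z^Ta}+(-1)^{z^Ta'}\big|=1.$$
If the two values of $\iota$ receive the same label, the expression in braces averages to at most $1$. If they receive different labels, it averages to at most $1/2+1/2$. Randomizing the left labels cannot help, by linearity. Hence $\operatorname{OPT}(P_\circ)\le1/3$.

Let $\bar P$ be the average of $P_Z^{\otimes n}$ over uniform $Z$. Since $\mathbb E_{x,y}(-1)^{x^TZy}=2^{-\operatorname{rank}Z}$, and the sum of two independent uniform matrices is uniform,
$$1+\chi^2(\bar P\|P_\circ^{\otimes n})=\mathbb E_Z\Big(1+\frac{\delta^2}2\,2^{-\operatorname{rank}Z}\Big)^n.$$
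A matrix of rank at most $k$ factors through $\mathbb F_2^k$, so there are at most $2^{2Lk}$ such matrices. Thus $\Pr[\operatorname{rank}Z\le L/4]\le2^{-L^2/2}$. Taking $\delta^2=\min\{1,c_1L^2/n\}$ gives
$$\chi^2(\bar P\|P_\circ^{\otimes n})\le\big(e^{c_1L^22^{-L/4}/2}-1\big)+2^{-L^2/2}\big(e^{c_1L^2/2}-1\big).$$
For a sufficiently small absolute constant $c_1$, this is at most $1$ for every $L\ge1$. The total variation distance between $\bar P$ and $P_\circ^{\otimes n}$ is then at most $1/2$, while the optima differ by at least $\delta/6$. Le Cam's two-point argument gives risk at least $c\delta$, which proves Theorem 5. ∎

## References

S. Aaronson and A. Wigderson. Algebrization: a new barrier in complexity theory. *ACM Transactions on Computation Theory*, 2009.

N. Alon, W. Fernandez de la Vega, R. Kannan and M. Karpinski. Random sampling and approximation of MAX-CSPs. *Journal of Computer and System Sciences*, 2003.

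A. Asadi, E. Abbe and S. Verdú. Chaining mutual information and tightening generalization bounds. *NeurIPS*, 2018.

T. Austin. Measure concentration and the weak Pinsker property. *Publications Mathématiques de l'IHÉS*, 2018.

X. Bei and W. Wu. The optimizer's windfall: bounding hindsight gain under random restrictions. arXiv:2611.03468, 2026.

I. Bender and R. Krauthgamer. Optimal sample complexity for Max-Cut. arXiv:2611.03205, 2026.

M. Bernasconi, M. Castiglioni, A. Celli, G. Farina and G. Malavolta. A subsampling theorem for constraint satisfaction problems with large arity. arXiv:2608.00203, 2026.

C. Borgs, J. Chayes, L. Lovász, V. Sós and K. Vesztergombi. Convergent sequences of dense graphs II: multiway cuts and statistical physics. *Annals of Mathematics*, 2012.

S. Chatterjee. A new perspective on least squares under convex constraint. *Annals of Statistics*, 2014.

D. Choi. Co-clustering of nonsmooth graphons. *Annals of Statistics*, 2017.

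D. Choi and P. Wolfe. Co-clustering separately exchangeable network data. *Annals of Statistics*, 2014.

R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probability Theory and Related Fields*, 2020.

P. Erdős and A. Rényi. Asymmetric graphs. *Acta Mathematica Academiae Scientiarum Hungaricae*, 1963.

D. Foster, S. Greenberg, S. Kale, H. Luo, M. Mohri and K. Sridharan. Hypothesis set stability and generalization. *NeurIPS*, 2019.

D. Foster and A. Rakhlin. $\ell_\infty$ vector contraction for Rademacher complexity. Preprint, 2019.

R. Freivalds. Probabilistic machines can use less running time. *IFIP Congress*, 1977.

O. Goldreich, S. Goldwasser and D. Ron. Property testing and its connection to learning and approximation. *Journal of the ACM*, 1998.

D. Guo, S. Shamai and S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Transactions on Information Theory*, 2005.

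S. He. Testing MAX-CUT in the adjacency matrix model: tight non-adaptive bounds and a cubic adaptive lower bound. arXiv:2611.00682, 2026.

A. Maurer. A vector-contraction inequality for Rademacher complexities. *ALT*, 2016.

G. Pisier. Grothendieck's theorem, past and present. *Bulletin of the American Mathematical Society*, 2012.

D. Russo and B. Van Roy. An information-theoretic analysis of Thompson sampling. *Journal of Machine Learning Research*, 2016.

A. Shapira and H. Stagni. A tight bound for testing partition properties. *SODA*, 2024.

N. Tishby, F. Pereira and W. Bialek. The information bottleneck method. *Allerton Conference*, 1999.

I. Zadik. A Bayesian proof and interpretation of Talagrand's majorizing measure theorem. Preprint, 2026.

T. Zhang. Covering number bounds of certain regularized linear function classes. *Journal of Machine Learning Research*, 2002.
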